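# Replicable Testing of Label-Invariant Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the sample cost of replicability for every label-invariant property of a constant number of discrete distributions. With a fixed sample size, $\rho$-replicable testing is equivalent to testing with error probability $e^{-1/\rho^2}$. With a bound on the expected sample size, it is equivalent to $\rho$-differentially private testing. Both equivalences hold up to a factor $2$ in the distance $\varepsilon$ and a factor $\mathrm{poly}(\log N,1/\varepsilon)$ in the sample size $N$, with no dependence on the domain size. The first answers a question of Diakonikolas, Gao, Kane, Liu and Ye, in both directions, for this class of properties. We also show that replicable uniformity testing has expected sample complexity $\tilde\Theta(\sqrt n/\varepsilon^2+\sqrt{n/\rho}/\varepsilon+1/(\varepsilon^2\rho))$.

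## 1 Introduction

A statistical conclusion should survive a repetition of the experiment. Impagliazzo, Lei, Pitassi and Sorrell turned this requirement into a property of algorithms.

**Definition 1.1** (Replicability [ILPS22]). An algorithm is *$\rho$-replicable* if, for every input distribution, two runs with the same coins and independent samples agree with probability at least $1-\rho$.

We study this requirement in distribution testing. The input is a tuple $\mathbf p$ of $k$ distributions on $[n]$, where $k$ is a constant. One sample consists of an independent draw from each of them. The distance between two tuples is their average total variation distance.

**Definition 1.2** (Testers). An *$\varepsilon$-tester* for a nonempty set $\mathcal P$ of tuples accepts every member of $\mathcal P$ and rejects every tuple that is $\varepsilon$-far from $\mathcal P$. Its error probability is at most $1/3$ unless stated otherwise.

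- It is *$\xi$-private* if changing one draw changes the probability of each output by a factor at most $e^\xi$.
- It is *sequential* if it chooses when to stop. Its cost is then the largest, over all inputs, of its expected number of samples. The expectation is over samples and coins.

The property $\mathcal P$ is *label-invariant* if it is preserved when one permutation of $[n]$ is applied to all $k$ distributions.

Label-invariant properties include uniformity, closeness, their tolerant versions, and thresholds on entropy, support size or any $f$-divergence.

Tight bounds for replicable testing have been obtained one problem at a time. Liu and Ye [LY24] gave a replicable uniformity tester. Diakonikolas, Gao, Kane, Liu and Ye [DGK+25] and Aamand et al. [AAC+26] proved that it is nearly optimal and settled closeness testing. The authors of [DGK+25] observed that these bounds coincide with the non-replicable bounds for error $\delta$ [DGPP18, DGK+21] when $\log(1/\delta)=\rho^{-2}$. They asked whether a generic reduction, in either direction, explains this.

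Less is known about sequential testers, which were introduced in this setting by Hopkins et al. [HIK+24]. Any tester can be made replicable with expected overhead $\tilde O(1/\rho)$, but the known bounds leave a polynomial gap even for uniformity. Replicability is also related to privacy, but the general conversions lose polynomial factors [BGH+23].

### 1.1 Our Results

Let $\mathcal P$ be any label-invariant property, let $\varepsilon\in(0,1)$ and $\rho\in(0,1/4)$, and write $\Lambda=\varepsilon^{-6}\,\mathrm{polylog}(N/\varepsilon)$.

**Theorem 1.3** (Replicability and High Probability). *Let $N\ge\rho^{-2}$.*

1. *If $\mathcal P$ has a $\rho$-replicable $(\varepsilon/2)$-tester with $N$ samples, then it has an $\varepsilon$-tester with error $e^{-1/\rho^2}$ and $\Lambda N$ samples.*
2. *If $\mathcal P$ has an $(\varepsilon/2)$-tester with error $e^{-1/\rho^2}$ and $N$ samples, then it has a $\rho$-replicable $\varepsilon$-tester with $\Lambda N$ samples.*

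By part 1, every high-probability lower bound for a label-invariant property is also a replicability lower bound, however it was proved. For sequential testers the matching notion is privacy.

**Theorem 1.4** (Sequential Replicability and Privacy). *Let $N\ge\rho^{-1}$.*

1. *If $\mathcal P$ has a sequential $\rho$-replicable $(\varepsilon/2)$-tester of cost $N$, then it has a $\rho$-private $\varepsilon$-tester with $\Lambda N$ samples.*
2. *If $\mathcal P$ has a $\rho$-private $(\varepsilon/2)$-tester with $N$ samples, then it has a sequential $\rho$-replicable $\varepsilon$-tester of cost $\Lambda N$.*

Up to constants, the assumed lower limits on $N$ hold for every replicable tester of a nontrivial problem (Lemma 2.4).

Both theorems come from an explicit criterion. Let $\mathbf p_i\in\mathbb R_+^k$, the $i$-th *row* of $\mathbf p$, list the $k$ masses of element $i$. For a scale $M$, a parameter $\gamma$ and $\alpha\in\mathbb N^k$, put
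$$\phi_\alpha(\mathbf p)=\sum_{i=1}^n\Pr[\mathrm{Poi}(M\mathbf p_i)=\alpha],\qquad \Delta(\mathbf p,\mathbf q)=\min_{\text{relabelings }\mathbf q'\text{ of }\mathbf q}\|h(\mathbf p)-h(\mathbf q')\|_1,$$
where $h$ replaces each entry $t$ by $(t-\gamma/M)_+$. Thus $\phi$ is the expected fingerprint, and $\Delta$ compares the heavy elements.

**Theorem 1.5** (Fingerprint Criterion). *Let $\rho\le10^{-3}$. Set $(A,K)=(\rho^{-2},\rho^{-2})$ for fixed-size testers and $(A,K)=(1,\rho^{-1})$ for sequential testers. For $N\ge K$ there are $\gamma=\Theta(\varepsilon)$, $D=O(\log(N/\varepsilon))$ and $M\le\Lambda N$ for which the following holds. Call $(\mathbf p,\mathbf q)$ **separated** if $\Delta(\mathbf p,\mathbf q)>\gamma$, or if*
$$|\phi_\alpha(\mathbf p)-\phi_\alpha(\mathbf q)|\ge\tfrac12\Big(\sqrt{A\,\phi_\alpha(\mathbf p)}+K\Big)\quad\text{for some }|\alpha|\le D.$$
*If $\mathcal P$ has a $\rho$-replicable $(\varepsilon/2)$-tester of cost $N$, then every $\mathbf p\in\mathcal P$ is separated from every $\varepsilon$-far $\mathbf q$. Conversely, if all such pairs are separated, then $\mathcal P$ has a $\rho$-replicable $2\varepsilon$-tester of cost $N\cdot\mathrm{poly}(\log N,1/\varepsilon)$.*

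For example, private closeness testing at a small constant distance takes $\Theta(n^{2/3}+\sqrt{n/\rho}+1/\rho)$ samples [ASZ18, Zha21]. By Theorem 1.4, this is also the sequential replicable cost, up to logarithms. So replicability is essentially free for this problem down to $\rho=n^{-1/3}$, and no further. For uniformity, our method also gives the right dependence on $\varepsilon$.

**Theorem 1.6** (Sequential Replicable Uniformity Testing). *Let $n\ge2$, $\varepsilon<1/4$ and*
$$m=\frac{\sqrt n}{\varepsilon^2}+\frac{\sqrt n}{\varepsilon\sqrt\rho}+\frac1{\varepsilon^2\rho}.$$
*The optimal cost of a sequential $\rho$-replicable $\varepsilon$-tester for uniformity is $\Omega(m/\sqrt{\log n})$ and $O(m\log^2(1/\rho))$.*

The previous upper bound had middle term $\sqrt n/(\varepsilon\rho)$, and the previous lower bound had no middle term [AAC+26].

The equivalences concern sample complexity only, since our general testers optimize over $\mathcal P$. They do not cover independence testing, which is not label-invariant. Some polynomial loss in $1/\varepsilon$ is necessary in Theorem 1.4. Indeed, for uniformity with $n=2$ and $\rho=\varepsilon$, privacy costs $O(\varepsilon^{-2})$ [ASZ18], while sequential replicability costs $\Omega(\varepsilon^{-3})$. We leave open the best possible loss in either theorem.

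### 1.2 Technical Overview

**Replicable Testing Lower Bounds.** As in [LY24, DGK+25, AAC+26], we join an accepted instance to a rejected one by far fewer than $1/\rho$ steps that are hard to detect. Those works build the path for a specific problem. We must build it from an arbitrary pair that is not separated.

Following Valiant [Val11], we freeze the heavy elements and approximate the fingerprint of the light ones by independent Poisson variables. Its mean is linear in the multiset of rows. Exchanging a growing random fraction of the rows therefore traces a path whose Hellinger length is comparable to the distance between its endpoints. The main work is to cut heavy from light, and to stay within $n$ elements, without disturbing the fingerprints.

A sequential tester of cost $N$ can be truncated at two scales. At $N/\rho$ samples it is still replicable, which forces it to tolerate perturbations of size about $1/(\rho N)$. At $O(N)$ samples it is still accurate. We spend the perturbation on cancelling fingerprint differences of size $1/\rho$.

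**Replicable Testing Upper Bounds.** A random threshold on the criterion gives the fixed-size tester. The sequential tester needs one functional that can be estimated to accuracy $\eta$ from about $N/\eta$ samples, for all $\eta\ge\rho$. Repetition would take $N/\eta^2$. When the samples are pooled, every term in the variance decays fast enough except the one that comes from the gradient of the functional.

We control the gradient through positivity. A far instance stays far when a small part of it is replaced arbitrarily. By duality, the separating functional can then be chosen as a sum of *nonnegative* functions of the rows, with a *multiplicative* gap. The squared derivative of a smooth nonnegative function is bounded by a multiple of the function (Glaeser's inequality), and this is the bound we need. The duality between linear statistics and moment matching follows [VV11, WY16].

## 2 Preliminaries

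### 2.1 Notation

We write $|y|$ for the $\ell_1$ norm of a vector and $\|\mathbf u\|=\sum_i|\mathbf u_i|$. An *array* is any element of $(\mathbb R_+^k)^n$. Sampling from an array means sampling from its normalized columns. An array within $\delta$ of a tuple of distributions is within $2\delta$ of it after normalization.

The vector $\mathrm{Poi}(y)$ has independent Poisson coordinates, and $\pi_\alpha(y)=e^{-|y|}y^\alpha/\alpha!$ is its mass function. A *sample at rate $M$* from $\mathbf u$ consists of independent counts $\mathrm{Poi}(M\mathbf u_i)$. Its *fingerprint* records, for each $\alpha$, how many elements have count $\alpha$. The function $\mathrm{clip}$ projects onto $[0,1]$. Implicit constants depend only on $k$.

If $\rho>10^{-3}$, an ordinary tester gives all four kinds of tester with constant overhead, by standard reductions [ILPS22, ADR18]. We therefore assume $\rho\le10^{-3}$.

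### 2.2 Probability

**Lemma 2.1** (Chernoff Bound). *Let $Z$ be a sum of independent variables in $[0,b]$, and let $W=(\sqrt Z-\sqrt{\mathbb EZ})^2/b$. Then $\Pr[W\ge t]\le2e^{-t}$. Hence $\mathbb EW\le2$ and $\mathbb Ee^{W/2}\le3$.*

This is the usual bound combined with $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$.

**Lemma 2.2** (Poisson Approximation [Roo99]; see also [Val11]). *Suppose each item $i$ independently falls into at most one cell, choosing cell $\alpha$ with probability $P_{i\alpha}$. Let $a_\alpha=\sum_iP_{i\alpha}$. The cell counts are within total variation distance $O(\sum_\alpha\sum_iP_{i\alpha}^2/a_\alpha)$ of independent $\mathrm{Poi}(a_\alpha)$ variables.*

**Lemma 2.3** (Pooled Estimators). *Let $c:\mathbb N^k\to\mathbb R$ have polynomial growth, and let $\psi(y)=\mathbb Ec(\mathrm{Poi}(y))$. For $R\ge1$, draw $X\sim\mathrm{Poi}(Ry)$, and form $X'$ by keeping each unit of $X$ with probability $1/R$. Then $\hat c=\mathbb E[c(X')\mid X]$ has mean $\psi(y)$, and*
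$$\mathrm{Var}\,\hat c=\sum_{\beta\ne0}\frac{y^\beta(\partial^\beta\psi(y))^2}{R^{|\beta|}\beta!}\le\frac1R\sum_jy_j(\partial_j\psi(y))^2+\frac{\mathrm{Var}\,c(\mathrm{Poi}(y))}{R^2}.$$

*Proof.* If $H(z)=\mathbb Eg(\mathrm{Poi}(z))$, Parseval's identity for Charlier polynomials gives $\mathrm{Var}\,g(\mathrm{Poi}(z))=\sum_{\beta\ne0}z^\beta(\partial^\beta H(z))^2/\beta!$. Apply it with $H(z)=\psi(z/R)$. For the inequality, compare the terms with $|\beta|\ge2$ to the case $R=1$. ∎

### 2.3 Replicable Testers

For a given tester, let $f(X)$ be its acceptance probability on the sample $X$, and let $F(\mathbf u)$ be its acceptance probability on the input $\mathbf u$. The first two parts of the next lemma are the standard chaining argument.

**Lemma 2.4.** *Consider a $\rho$-replicable tester and two tuples of distributions $\mathbf u,\mathbf u'$.*

1. *If the tester uses $N$ samples, and these can be coupled so that $f(X)=f(X')$ with probability at least $1/2$, then $|F(\mathbf u)-F(\mathbf u')|\le4\rho$.*
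2. *If it uses $N$ samples, then $|F(\mathbf u)-F(\mathbf u')|\le4\rho+O(\rho\sqrt{N\|\mathbf u-\mathbf u'\|})$.*
3. *If it is sequential of cost $N\ge1$, then $|F(\mathbf u)-F(\mathbf u')|\le14\rho+O(\sqrt{\rho N\|\mathbf u-\mathbf u'\|})$.*

*Proof.* Replicability and Jensen's inequality give $\mathbb E|f(X)-F(\mathbf u)|\le\rho$, and likewise for $\mathbf u'$. When $f(X)=f(X')$, the two deviations sum to at least $|F(\mathbf u)-F(\mathbf u')|$. Taking expectations proves part 1.

For part 2, use the path $\mathbf u\cos^2t+\mathbf u'\sin^2t$ with $t\in[0,\pi/2]$. A column whose endpoints are at total variation distance $\eta$ is a mixture of three fixed distributions, with weights $1-\eta$, $\eta\cos^2t$ and $\eta\sin^2t$. Its Bhattacharyya coefficient between times $t$ and $t'$ is thus at least $1-\eta(t-t')^2/2$. So the two sample laws are within total variation distance $\sqrt{N\|\mathbf u-\mathbf u'\|}\,|t-t'|$. Subdivide the path and apply part 1.

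For part 3, reject if the tester has not stopped after $\lceil N/\rho\rceil$ samples. This changes $F$ by at most $\rho$ and leaves a $3\rho$-replicable tester. Apply part 2. ∎

The next lemma is the refinement scheme of [HIK+24, AAC+26].

**Lemma 2.5.** *Let $G\le0.1$ on $\mathcal P$ and $G\ge0.9$ on $\varepsilon$-far inputs. Suppose that for each $\eta\in[\rho/64,1]$ there is an estimator of $G(\mathbf u)$ that, on every $\mathbf u$, has mean absolute error at most $\eta/4$ and expected sample size at most $Z/\eta$. Then there is a sequential $\rho$-replicable $\varepsilon$-tester of cost $O(Z\log^2(1/\rho))$.*

*Proof.* Draw a shared $r$ uniformly from $[1/4,3/4]$, and choose $J$ with $2^{-J}\in[\rho/64,\rho/32)$. At stage $j=1,\dots,J$, let $\hat G_j$ be the median of $O(\log(1/\rho))$ fresh estimates with $\eta=2^{-j}$. Its error exceeds $2^{-j}$ with probability at most $\rho^2$. Stop if $|\hat G_j-r|>2^{-j}$ or $j=J$, and accept if and only if $\hat G_j<r$.

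Stage $j+1$ is reached with probability at most $4\cdot2^{-j}$, which gives the cost. Except with probability $J\rho^2+4\cdot2^{-J}\le\rho/2$, a run accepts exactly when $G(\mathbf u)<r$. This gives correctness and replicability. ∎

## 3 Confusable Pairs

Fix $N\ge K\ge1000$ and $A\in\{1,K\}$. Let $\gamma=c_0\varepsilon$, where $c_0$ is a sufficiently small constant. Implicit constants in the proofs do not depend on $c_0$. Set
$$L=\log(N/\gamma),\quad\lambda=\gamma/L,\quad B=4D^2,\quad\theta=\frac{\lambda}{kB},\quad M=\frac{N}{\theta\gamma^2},$$
where $D$ is the least positive integer with $2^D\ge20kM$. Then $D=O(L)$, $M=O(NL^3/\gamma^3)$ and $BN/M\le\gamma^3$. Write
$$\mathcal B=[0,B]^k,\qquad I=\{\alpha:|\alpha|\le D\},\qquad\sigma_\alpha(\mathbf p)=\sqrt{A\phi_\alpha(\mathbf p)}+K.$$
We regard $\phi$ as a vector indexed by $I$. For a measure $\omega$ on $\mathcal B$, let $m_\alpha(\omega)=\int y^\alpha/\alpha!\,d\omega$.

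For $t\ge4D$ we have $\Pr[\mathrm{Poi}(t)\le D]\le2^De^{-t/2}\le e^{-t/4}$. So every tuple $\mathbf u$, with $y_i=M\mathbf u_i$, satisfies
$$\sum_{i:\,|y_i|\ge B/2}|y_i|\Pr[\mathrm{Poi}(|y_i|)\le D]\le kMe^{-B/8}\le\tfrac1{10}.\tag{1}$$
In particular, let $\phi^\circ$ be defined like $\phi$ but using only rows with $y_i\in\mathcal B$. Then $|\phi-\phi^\circ|\le1/10$.

**Definition 3.1** (Confusable Pair). The pair $(\mathbf p,\mathbf q)$ is *confusable* if $\Delta(\mathbf p,\mathbf q)\le\gamma$ and some finite positive measure $\omega$ on $\mathcal B$ satisfies
$$|(1-\gamma)\phi_\alpha(\mathbf q)+m_\alpha(\omega)-\phi_\alpha(\mathbf p)|\le\sigma_\alpha(\mathbf p)\quad\text{for all }\alpha\in I.$$
It is *relevant* if $\mathbf p\in\mathcal P$ and $\mathbf q$ is $\varepsilon$-far from $\mathcal P$.

A pair that is not separated is confusable. To see this, take $\omega=\gamma\sum_{M\mathbf q_i\in\mathcal B}e^{-M|\mathbf q_i|}\delta_{M\mathbf q_i}$, whose moments are $\gamma\phi^\circ(\mathbf q)$.

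**Proposition 3.2** (Algorithms).

1. *Let $A=K=\rho^{-2}$. If all relevant pairs are separated, there is a $\rho$-replicable $\varepsilon$-tester with error $e^{-K}$ and $\Lambda N$ samples.*
2. *Let $A=1$ and $K=\rho^{-1}$. If all relevant pairs are separated, there is a $\rho$-private $\varepsilon$-tester with $\Lambda N$ samples.*
3. *Let $A=1$ and $K=\rho^{-1}$. If no relevant pair is confusable, there is a sequential $\rho$-replicable $\varepsilon$-tester of cost $\Lambda N$.*

**Proposition 3.3** (Lower Bounds). *Suppose some relevant pair is confusable.*

1. *If $A=K=\rho^{-2}$, no $(\varepsilon/2)$-tester with $N$ samples is $\rho$-replicable or has error at most $e^{-K}$.*
2. *If $A=1$ and $K=\rho^{-1}$, no $(\varepsilon/2)$-tester with $N$ samples is $\rho$-private, and no sequential one of cost $N$ is $\rho$-replicable.*

*Proof of Theorems 1.3–1.5.* By Proposition 3.3, each assumed tester implies that no relevant pair is confusable, and hence that all are separated. Proposition 3.2 then supplies the required testers. For the converse in the sequential case of Theorem 1.5, apply Proposition 3.2(2) and then Theorem 1.4. ∎

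## 4 Replicable Testing Algorithms

This section proves Proposition 3.2.

### 4.1 The Test Statistic

Let $\hat{\mathbf u}$ be the empirical tuple of $N'=\lceil CM/\gamma^3\rceil$ samples from the input $\mathbf u$, for a large constant $C$. Put $\tau=\gamma/M$. An entry of mass $t\ge\tau/2$ contributes at most $\sqrt{t/N'}\le t\sqrt{2/(\tau N')}$ to $\mathbb E\|h(\hat{\mathbf u})-h(\mathbf u)\|$. A smaller entry contributes at most $2t/(\tau N')$, since $(\hat t-\tau)_+\le2(\hat t-t)^2/\tau$. Therefore $\mathbb E\Delta(\hat{\mathbf u},\mathbf u)\le\gamma/100$.

A *score* is a family of functions $s_{\mathbf p}:\mathbb R^I\to[0,1]$, one for each $\mathbf p\in\mathcal P$, such that

- $s_{\mathbf p}(\phi(\mathbf p))=0$, and
- $s_{\mathbf p}(\phi(\mathbf q))=1$ for every relevant pair with $\Delta(\mathbf p,\mathbf q)\le\gamma$.

Given a score, define
$$\Phi(\hat{\mathbf u},v)=\inf_{\mathbf p\in\mathcal P}\max\big\{\mathrm{clip}(\Delta(\hat{\mathbf u},\mathbf p)/\gamma),\ s_{\mathbf p}(v)\big\},\qquad G(\mathbf u)=\mathbb E\,\Phi(\hat{\mathbf u},\phi(\mathbf u)).$$
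By the triangle inequality for $\Delta$, we have $G\le0.01$ on $\mathcal P$ and $G\ge0.99$ on far inputs. Changing one draw changes $\Phi$ by at most $2/(\gamma N')$. McDiarmid's inequality gives
$$\Pr\big[|\Phi(\hat{\mathbf u},\phi(\mathbf u))-G(\mathbf u)|\ge t\big]\le2e^{-Kt^2/\gamma}.\tag{2}$$

### 4.2 Testers with a Fixed Sample Size

If all relevant pairs are separated, then
$$s_{\mathbf p}(v)=\mathrm{clip}\Big(\max_{\alpha\in I}\,2|v_\alpha-\phi_\alpha(\mathbf p)|/\sigma_\alpha(\mathbf p)\Big)$$
is a score. It is $(2/K)$-Lipschitz in $\|v\|_\infty$. For $v\ge0$ it is also $(4/\sqrt A)$-Lipschitz as a function of $\sqrt v$ in the same norm. Indeed, wherever the $\alpha$-th term is below $1$, we have $\sqrt{v_\alpha}\le\sqrt{\phi_\alpha(\mathbf p)}+\sqrt K\le\sigma_\alpha(\mathbf p)/\sqrt A$.

Let $\hat\phi$ be the average fingerprint of $R=\lceil|I|/\gamma\rceil$ independent samples at rate $M$, and let $V=\Phi(\hat{\mathbf u},\hat\phi)$. By Lemma 2.1, the error $\zeta=\|\sqrt{\hat\phi}-\sqrt{\phi(\mathbf u)}\|_\infty$ satisfies $\mathbb E\zeta^2\le2\gamma$ and $\Pr[\zeta\ge t]\le2|I|e^{-Rt^2}$. Together with (2), this gives
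$$\mathbb E|V-G(\mathbf u)|=O(\sqrt{\gamma/A}).$$
When $A=K$, it also gives $\Pr[|V-G(\mathbf u)|\ge0.2]\le e^{-2K}$. We cap each Poisson sample size at $2M$. This alters a run with probability at most $kRe^{-M/3}\le e^{-2K}$.

For part 1, accept if $V$ is below a shared uniform threshold in $[1/4,3/4]$. The error is at most $2e^{-2K}\le e^{-K}$. Two runs disagree with probability at most $O(\sqrt\gamma\,\rho)+2e^{-2K}\le\rho$.

For part 2, the batch sizes do not depend on the data, and changing one draw changes $V$ by at most $4\gamma/K$. Add Laplace noise of scale $4\gamma$, and accept if the result is below $1/2$. This tester is $\rho$-private, and it is correct when $c_0$ is small.

### 4.3 The Sequential Tester

Now let $A=1$ and $K=1/\rho$, and suppose no relevant pair is confusable. For $c\in\mathbb R^I$, let $\psi_c=\sum_\alpha c_\alpha\pi_\alpha$, so that $\langle c,\phi(\mathbf u)\rangle=\sum_i\psi_c(M\mathbf u_i)$. Define
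$$\mathcal C_{\mathbf p}=\Big\{c:\ \psi_c\ge0\text{ on }\mathcal B,\ \ \sum_\alpha|c_\alpha|\sigma_\alpha(\mathbf p)\le2,\ \ \langle c,\phi(\mathbf p)\rangle\le1-\gamma\Big\},$$
and let $\Gamma_{\mathbf p}(v)=\max_{c\in\mathcal C_{\mathbf p}}\langle c,v\rangle\ge0$.

**Lemma 4.1** (Nonnegative Certificates). *If $(\mathbf p,\mathbf q)$ is relevant and $\Delta(\mathbf p,\mathbf q)\le\gamma$, then $\Gamma_{\mathbf p}(\phi(\mathbf q))\ge1$.*

*Proof.* The moment vectors of positive measures on $\mathcal B$ form a convex cone. It is closed because $\mathcal B$ is compact and $m_0$ is the total mass. By assumption, it misses the box with center $\phi(\mathbf p)-(1-\gamma)\phi(\mathbf q)$ and half-widths $\sigma_\alpha(\mathbf p)$.

Strict separation gives $c\ne0$ with $\psi_c\ge0$ on $\mathcal B$ and
$$\langle c,\phi(\mathbf p)\rangle+\Sigma<(1-\gamma)\langle c,\phi(\mathbf q)\rangle,\qquad\Sigma=\sum_\alpha|c_\alpha|\sigma_\alpha(\mathbf p).$$
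By (1), $\langle c,\phi(\mathbf p)\rangle\ge-\|c\|_\infty/10\ge-\Sigma/2$. So the right side exceeds $\Sigma/2$. Rescale $c$ so that $\langle c,\phi(\mathbf q)\rangle=1$. Then $c\in\mathcal C_{\mathbf p}$. ∎

Consequently $s_{\mathbf p}(v)=(\mathrm{clip}\,\Gamma_{\mathbf p}(v)-1+\gamma)_+/\gamma$ is a score. Let $\hat\phi^R$ be the pooled estimator of $\phi(\mathbf u)$ from Lemma 2.3. It is computed from one sample at rate $RM$.

**Lemma 4.2** (Variance of a Certificate). *For every input $\mathbf u$, every $\mathbf p\in\mathcal P$ and every $c\in\mathcal C_{\mathbf p}$,*
$$\mathrm{Var}\langle c,\hat\phi^R\rangle\le O\big(B\rho/R+1/R^2\big)\cdot\big(1+\Gamma_{\mathbf p}(\phi(\mathbf u))\big).$$

*Proof.* Write $\Gamma=\Gamma_{\mathbf p}(\phi(\mathbf u))$, $\psi=\psi_c$ and $b=\|c\|_\infty\le2\rho$. We sum the two terms of Lemma 2.3 over the rows.

For the second term, the $\alpha$-th basis vector divided by $2(\phi_\alpha(\mathbf p)+K)$ lies in $\mathcal C_{\mathbf p}$. Hence $\phi_\alpha(\mathbf u)\le2\Gamma(\phi_\alpha(\mathbf p)+K)\le2\Gamma\sigma_\alpha(\mathbf p)^2$. The second terms therefore sum to at most $R^{-2}\sum_\alpha c_\alpha^2\phi_\alpha(\mathbf u)\le8\Gamma/R^2$.

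For the first term, extend $c$ by zero outside $I$. Then $\partial_j\psi(y)=\mathbb E[c_{X+e_j}-c_X]$ for $X\sim\mathrm{Poi}(y)$. It follows that
$$|\partial_j\psi(y)|\le2b\Pr[\mathrm{Poi}(|y|)\le D],\qquad|\partial_j^2\psi(y)|\le4b.$$
By (1), rows with $|y|\ge B/2$ contribute at most $b^2$ to the sum of the quantities $y_j(\partial_j\psi)^2$.

For a row with $|y|<B/2$, let $g(r)$ be $\psi$ with its $j$-th coordinate replaced by $r^2$. On $[-\sqrt B,\sqrt B]$ we have $g\ge0$, $|g'|\le4b\sqrt B$ and $|g''|\le20Bb$. For $r=\sqrt{y_j}$, the point $r-g'(r)/(20Bb)$ lies in this interval. Taylor's theorem at that point gives $g'(r)^2\le40Bb\,g(r)$, that is,
$$y_j(\partial_j\psi(y))^2\le10Bb\,\psi(y).$$
By (1), the values of $\psi$ on these rows sum to at most $\Gamma+1$. ∎

We need a bound that is uniform over all certificates. Let $W$ be the supremum, over $c\in\mathbb R^I$, of $|\langle c,\hat\phi^R-\phi(\mathbf u)\rangle|$ divided by its standard deviation, with $0/0=0$. Then $\mathbb EW^2$ is the rank of the covariance matrix, so it is at most $|I|$. By Lemma 4.2, simultaneously for all $\mathbf p$,
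$$|\Gamma_{\mathbf p}(\hat\phi^R)-\Gamma_{\mathbf p}(\phi(\mathbf u))|\le W\delta\sqrt{1+\Gamma_{\mathbf p}(\phi(\mathbf u))},\qquad\delta^2=O(B\rho/R+R^{-2}).$$
We also use the elementary implication
$$x\ge0\ \text{ and }\ |x'-x|\le\zeta\sqrt{1+x}\quad\Longrightarrow\quad|\mathrm{clip}\,x'-\mathrm{clip}\,x|\le2\zeta.\tag{3}$$
It is immediate if $x\le3$ or $\zeta\ge1$, and otherwise both clipped values equal $1$. Thus replacing $\phi(\mathbf u)$ by $\hat\phi^R$ changes $\Phi$ by at most $2W\delta/\gamma$.

Given $\eta\in[\rho/64,1]$, take $R=C|I|B/(\gamma^2\eta)$ for a large constant $C$. Average $\Phi(\hat{\mathbf u},\hat\phi^R)$ over $\lceil1/\eta\rceil$ independent copies of $\hat{\mathbf u}$. By (2), this estimates $G(\mathbf u)$ with mean absolute error at most
$$O(\sqrt{\gamma\rho\eta})+2\sqrt{|I|}\,\delta/\gamma\le\eta/4.$$
It uses $O(N'/\eta+RM)$ samples in expectation. Lemma 2.5 now proves part 3 of Proposition 3.2.

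## 5 Lower Bounds for Replicable Testing

This section proves Proposition 3.3.

### 5.1 Light Rows

We identify a multiset in $\mathcal B$ with its counting measure. For a finite measure $\nu$ on $\mathcal B$, let $\#\nu$ be its total mass, and define
$$a_\alpha(\nu)=\int\pi_\alpha(\theta y)\,d\nu,\qquad d(\nu,\nu')^2=\sum_{\alpha\ne0}\Big(\sqrt{a_\alpha(\nu)}-\sqrt{a_\alpha(\nu')}\Big)^2.$$
Here $\alpha$ ranges over all of $\mathbb N^k$. On $\mathcal B$ we have $\pi_\alpha(\theta y)\le b_\alpha:=(\theta B)^{|\alpha|}/\alpha!$. Moreover,
$$\sum_{\alpha\ne0}b_\alpha=e^\lambda-1\le2\lambda,\qquad\sum_{\alpha\ne0}a_\alpha(\nu)\le\lambda\,\#\nu.\tag{4}$$
A *rounding* of $\nu$ is a random multiset with mean measure $\nu$ that is a union of finitely many independent pieces, each with at most one point. Every finite measure has a rounding.

**Lemma 5.1.** *A rounding $x$ of $\nu$ satisfies $\Pr[d(x,\nu)^2\ge4\lambda t]\le3e^{-t}$ and $\mathbb E(\sqrt{\#x}-\sqrt{\#\nu})^2\le2$.*

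*Proof.* Apply Lemma 2.1 to each $a_\alpha(x)$. Jensen's inequality, with weights proportional to $b_\alpha$, gives $\mathbb Ee^{d(x,\nu)^2/(4\lambda)}\le3$. The second claim is Lemma 2.1 for $\#x$. ∎

An array $\mathbf u$ is *light on $S$* if $M\mathbf u_i\in\mathcal B$ for all $i\in S$. We then write $\mathbf u[S]$ for the multiset $\{M\mathbf u_i:i\in S\}$.

**Lemma 5.2** (Coupling). *Let $\mathbf u,\mathbf u'$ be arrays that agree outside $S$, are light on $S$, and have all column masses at least $1/2$. Let $S_1,\dots,S_J$ partition $S$. Samples of size $100N$ from $\mathbf u$ and $\mathbf u'$ can be coupled to agree up to relabeling with probability at least*
$$\prod_{j=1}^J\big(1-d(\mathbf u[S_j],\mathbf u'[S_j])-O(\lambda)\big)_+-e^{-10N}.$$

*Proof.* Sample at rate $\theta M=N/\gamma^2$, using identical counts outside $S$. By Lemma 2.2 and (4), the nonzero part of the fingerprint on $S_j$ is within $O(\lambda)$ of independent Poisson variables with means $a_\alpha(\mathbf u[S_j])$. The same holds for $\mathbf u'$. The two Poisson laws have Bhattacharyya coefficient $e^{-d^2/2}$, and hence total variation distance at most $d$.

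Couple the fingerprints optimally and independently across $j$. When they all agree, the counts agree up to relabeling. Put the draws of each column in matching uniformly random orders and keep the first $100N$. If some column is too short, which has probability at most $e^{-10N}$, use fresh samples instead. ∎

### 5.2 From Confusable Pairs to Hard Instances

**Lemma 5.3** (Hard Instance). *Let $(\mathbf p,\mathbf q)$ be confusable. There are a set $S\subseteq[n]$ and arrays $\mathbf p',\mathbf q'$ that are light on $S$, equal $\mathbf p$ outside $S$, and satisfy:*

1. *$\|\mathbf p'-\mathbf p\|=O(KB/M)$, and $\mathbf p'=\mathbf p$ if $A=K$;*
2. *$\mathbf q'$ is within $O(\gamma)$ of a relabeling of $\mathbf q$;*
3. *$d(\mathbf p'[S],\mathbf q'[S])=O(\sqrt{\lambda A})$.*

*Proof.* Relabel $\mathbf q$ so that $\|h(\mathbf p)-h(\mathbf q)\|\le\gamma$, and let $\omega$ be as in Definition 3.1.

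**Step 1: two nearby measures.** For $\alpha\in I$, let $E_\alpha=(1-\gamma)\phi^\circ_\alpha(\mathbf q)+m_\alpha(\omega)-\phi^\circ_\alpha(\mathbf p)$. By (1),
$$|E_\alpha|\le\sqrt{A\phi^\circ_\alpha(\mathbf p)}+2K.$$
If $A=K$, set $v=0$ and $\mu_+=\mu_-=0$.

If $A=1$, let $v_\alpha$ be the projection of $E_\alpha$ onto $[-2K,2K]$. For a polynomial $g$ of degree at most $D$, Markov's derivative inequality gives
$$|\partial^\alpha g(0)|\le(2D^2/B)^{|\alpha|}\sup_{\mathcal B}|g|=2^{-|\alpha|}\sup_{\mathcal B}|g|.$$
So the functional $g\mapsto\sum_\alpha v_\alpha\partial^\alpha g(0)$ has norm at most $2^{k+1}K$. By the Hahn–Banach and Riesz theorems, there are positive measures $\mu_\pm$ on $\mathcal B$, of mass $O(K)$, with $m_\alpha(\mu_+)-m_\alpha(\mu_-)=v_\alpha$ for all $\alpha\in I$.

In both cases, let $w(y)=e^{-(1-\theta)|y|}\mathbf 1[y\in\mathcal B]$ and $\kappa_{\mathbf p}=\sum_iw(M\mathbf p_i)\delta_{M\mathbf p_i}$, and define $\kappa_{\mathbf q}$ likewise. Put
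$$\nu=\kappa_{\mathbf p}+e^{\theta|y|}\mu_+,\qquad\nu'=(1-\gamma)\kappa_{\mathbf q}+e^{\theta|y|}(\omega+\mu_-).$$
For $\alpha\in I$ we have $a_\alpha(\nu)=\theta^{|\alpha|}t_\alpha$ and $a_\alpha(\nu')=\theta^{|\alpha|}t'_\alpha$, where
$$t_\alpha=\phi_\alpha^\circ(\mathbf p)+m_\alpha(\mu_+),\qquad t'_\alpha-t_\alpha=E_\alpha-v_\alpha.$$
Thus $|t'_\alpha-t_\alpha|$ is at most $\sqrt{t_\alpha}$ if $A=1$, and at most $\sqrt{Kt_\alpha}+2K$ if $A=K$. Either way, $|\sqrt{t'_\alpha}-\sqrt{t_\alpha}|\le2\sqrt A$.

Apply this with $|\alpha|=1$. Since $\theta|y|\le\lambda\le\gamma$ on $\mathcal B$ and $KB\le\gamma^3M$, we get
$$\int|y|\,d\nu'\le\int|y|\,d\kappa_{\mathbf p}+O(\gamma M)=O(M).\tag{5}$$
The same bound holds for $\nu$. Also $\sum_{|\alpha|>D}\pi_\alpha(\theta y)\le\lambda^D\theta|y|$ and $\lambda^DM\le1$. So for both measures, the $a_\alpha$ with $|\alpha|>D$ sum to $O(\theta)$. Using $\sum_{\alpha\ne0}\theta^{|\alpha|}=O(\theta)$ and $\#\nu=\sum_\alpha a_\alpha(\nu)$, we conclude that
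$$d(\nu,\nu')=O(\sqrt{\lambda A}),\qquad|\sqrt{\#\nu}-\sqrt{\#\nu'}|=O(\sqrt A).\tag{6}$$

**Step 2: rounding.** Draw independent uniform $U_i\in[0,1]$, and set
$$S=\{i:U_i<w(M\mathbf p_i)\},\qquad T=\{i:U_i<(1-\gamma)w(M\mathbf q_i)\}.$$
Let $x$ be $\mathbf p[S]$ together with an independent rounding of $e^{\theta|y|}\mu_+$. Let $z$ be $\mathbf q[T]$ together with an independent rounding of $e^{\theta|y|}(\omega+\mu_-)$. Call the added points *extra*. Then $x$ and $z$ are roundings of $\nu$ and $\nu'$.

Let $\mathbf p^{-S}$ be $\mathbf p$ with the rows in $S$ set to zero, and define $\mathbf q^{-T}$ likewise. We claim that
$$\mathbb E\|\mathbf p^{-S}-\mathbf q^{-T}\|=O(\gamma).\tag{7}$$
Write $\delta_i=|\mathbf p_i-\mathbf q_i|$, $\ell_i=\min(|\mathbf p_i|,|\mathbf q_i|)$ and $\beta_i=\min(1,M|\mathbf p_i|+M|\mathbf q_i|)$. The map $h$ lowers each entry by at most $\gamma/M$, so $\sum_i\delta_i\beta_i\le\gamma+2k^2\gamma$. Row $i$ can contribute to (7) in two ways.

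- If $i\notin S\cup T$, it contributes $\delta_i$. This has probability at most $\beta_i$.
- If $i$ lies in exactly one of $S$ and $T$, it contributes at most $|\mathbf p_i|+|\mathbf q_i|\le2\ell_i+\delta_i$. This has probability at most $e^{-M\ell_i/2}\min(1,M\delta_i)+O(\gamma)$. The last term covers the factor $1-\gamma$ and the cutoff at $\mathcal B$.

Its expected contribution is therefore $O(\delta_i\beta_i+\gamma|\mathbf p_i|+\gamma|\mathbf q_i|)$, which proves (7).

By (5), the expected total norm of the extra points of $z$ is at most
$$\int|y|\,d\kappa_{\mathbf p}-(1-\gamma)\int|y|\,d\kappa_{\mathbf q}+O(\gamma M)=M\,\mathbb E\big[\|\mathbf q^{-T}\|-\|\mathbf p^{-S}\|\big]+O(\gamma M)=O(\gamma M).$$
Using Lemma 5.1 and Markov's inequality, fix an outcome for which all of the following hold:

- the bounds (6) hold with $x,z$ in place of $\nu,\nu'$;
- $\|\mathbf p^{-S}-\mathbf q^{-T}\|=O(\gamma)$;
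- $x$ has $O(K)$ extra points, and the extra points of $z$ have total norm $O(\gamma M)$.

**Step 3: fitting into $S$.** Let $s=|S|$ and $r=\max(\#x,\#z)$, so that $\sqrt r-\sqrt s=O(\sqrt K)$. Independently keep each point of $x$ with probability $s/\#x$, and each point of $z$ with probability $s/r$. If $s=0$, keep nothing. Otherwise, by (4), the mean measures of the two resulting multisets are at $d$-distance at most
$$d(x,z)+\sqrt\lambda\,|\sqrt{\#x}-\sqrt{\#z}|=O(\sqrt{\lambda A}).$$

In expectation we delete $O(K)$ points of $x$, and we delete none if $A=K$. The total norm of $z$ is $O(\min(M,Br))=O(\sqrt{MBr})$, and each of its points is deleted with probability $O(\sqrt{K/r})$. So the expected norm deleted from $z$ is $O(\sqrt{MBK})=O(\gamma M)$.

A binomial variable is at most the ceiling of its mean with probability at least $1/2$. Hence both multisets keep at most $s$ points with probability at least $1/4$. By Lemma 5.1 and Markov's inequality, we can fix such an outcome in which the distance and deletion bounds above also hold up to constant factors.

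Divide the kept points by $M$ and place them in $S$, padding with zero rows. Kept rows of $\mathbf p$ stay in their original positions. This defines $\mathbf p'$ from $x$ and $\mathbf q'$ from $z$, and proves parts 1 and 3.

For part 2, pad $\mathbf q'$ and $\mathbf q$ with equally many additional zero rows. Match $\mathbf p^{-S}$ to $\mathbf q^{-T}$, the kept rows of $\mathbf q$ to themselves, and the deleted and extra rows to zeros. This matching costs $O(\gamma)$. The additional rows can then be removed in pairs by matching their partners to each other. By the triangle inequality, this does not increase the cost. ∎

### 5.3 Proof of Proposition 3.3

Apply Lemma 5.3 to a relevant confusable pair. If $c_0$ is small, the normalization of $\mathbf q'$ is $(\varepsilon/2)$-far from $\mathcal P$. So every $(\varepsilon/2)$-tester has $F(\mathbf p)-F(\mathbf q')\ge1/3$.

As in [AAC+26], we may assume that $f$ is label-invariant. Relabeling the samples by a uniformly random permutation, drawn from the tester's coins, preserves all the guarantees in question.

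**Replicable testers, $A=K=\rho^{-2}$.** Here $\mathbf p'=\mathbf p$ and $d_0:=d(\mathbf p[S],\mathbf q'[S])=O(\sqrt\lambda/\rho)$. For $t\in[0,\pi/2]$, form a hybrid by independently replacing each row $\mathbf p_i$, $i\in S$, with $\mathbf q'_i$ with probability $\sin^2t$. Its rows in $S$ form a rounding of $\nu_t=\mathbf p[S]\cos^2t+\mathbf q'[S]\sin^2t$.

By the Cauchy–Schwarz inequality, the derivative of $\sqrt{a\cos^2t+b\sin^2t}$ is at most $|\sqrt a-\sqrt b|$ in absolute value. Hence $d(\nu_t,\nu_{t'})\le d_0|t-t'|$.

The column masses of a hybrid have mean $1\pm O(\gamma)$ and variance $O(B/M)$. By Lemma 5.1, for each $t$ we can fix a hybrid with column masses at least $1/2$ whose rows in $S$ are within $1/20$ of $\nu_t$. Divide $[0,\pi/2]$ into $\lfloor16d_0\rfloor+1$ equal steps. Consecutive hybrids are then at $d$-distance at most $1/5$. Lemmas 5.2 and 2.4(1) give
$$F(\mathbf p)-F(\mathbf q')\le4\rho(1+16d_0)=4\rho+O(\sqrt\lambda)<1/3,$$
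a contradiction.

**High-probability testers, $A=K=\rho^{-2}$.** Assign the elements of $S$ independently and uniformly to $J=\lfloor K\rfloor$ groups. Then $\mathbf p[S_j]$ and $\mathbf q'[S_j]$ are roundings of $\mathbf p[S]/J$ and $\mathbf q'[S]/J$. These two measures are at distance $d_0/\sqrt J=O(\sqrt\lambda)$.

Apply Lemma 5.1 with $t=\log(12J)=O(L)$ and take a union bound. Some partition has $d(\mathbf p[S_j],\mathbf q'[S_j])=O(\sqrt\gamma)$ for every $j$. By Lemma 5.2, the two error probabilities sum to at least $0.9^K-e^{-10N}>2e^{-K}$.

**Private and sequential testers, $A=1$ and $K=\rho^{-1}$.** Here $\|\mathbf p'-\mathbf p\|=O(\gamma/(\rho N))$.

For a private tester we use the coupling argument of [ASZ18]. Samples from $\mathbf p$ and $\mathbf p'$ can be coupled to differ in $O(\gamma/\rho)$ draws on average, and each differing draw changes $f$ by at most $2\rho$. For a sequential replicable tester we use Lemma 2.4(3). In both cases,
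$$|F(\mathbf p)-F(\mathbf p')|\le14\rho+O(\sqrt\gamma).$$
Stopping after $100N$ samples changes $F$ by at most $0.01$. Lemma 5.2 with $J=1$ therefore gives
$$|F(\mathbf p')-F(\mathbf q')|\le0.02+O(\sqrt\lambda)+e^{-10N}.$$
The two bounds sum to less than $1/3$, a contradiction. ∎

## 6 Sequential Replicable Uniformity Testing

We now prove Theorem 1.6.

**Upper bound.** We use an explicit nonnegative certificate. Let $\mu=m/n$, $s=\max(1,\sqrt\mu)$ and $j=\lceil\mu\rceil$. Let $\psi(y)$ be $s\,\mathbb E|\mathrm{Poi}(y)-j|$ minus its tangent line at $y=\mu$. Then $\psi(y)=\mathbb Ec(\mathrm{Poi}(y))$ for a $2s$-Lipschitz function $c$, and $\psi''(y)=2s\,\pi_{j-1}(y)$.

By Stirling's formula, $\psi''=O(1)$ everywhere, and $\psi''=\Omega(1)$ when $y\ge0$ and $|y-\mu|\le s/2$. Writing $z=|y-\mu|$, we obtain
$$\psi(y)=\Theta(\min(z^2,sz)),\qquad|\psi'(y)|=O(\min(z,s)).$$
The functional $\Psi(\mathbf u)=\sum_i\psi(m\mathbf u_i)$ vanishes at the uniform distribution. The function $\min(z^2,sz)$ is within a factor $2$ of a convex function. So by Jensen's inequality, far inputs satisfy $\Psi\ge\Gamma$ for some
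$$\Gamma=\Theta\big(\min(n\varepsilon^2\mu^2,\ s\varepsilon m)\big).$$

By Lemma 2.3, the pooled estimator $\hat\Psi$ at rate $Rm$ has variance at most $v_1/R+v_2/R^2$. Here $v_1$ collects the terms with $\beta=1$, and $v_2$ collects the rest. Since $y\le s^2+z$, we have $y\psi'(y)^2=O(s^2\psi(y))$. We also have $|\psi'|\le2s$, so $v_1=O(s^2\min(\Psi,m))$.

If $\mu\ge1$, then $v_2\le4s^2m=4n\mu^2$. If $\mu<1$, each derivative of order at least two equals $\pm2e^{-y}$, so a row contributes at most $2y^2e^{-y}=O(\mu^2+\psi(y))$. In both cases $v_2=O(n\mu^2+\Psi)$.

Whichever term attains the minimum in $\Gamma$, the definition of $m$ gives $\Gamma=\Omega(1+\sqrt n\,\mu)$ and $s^2\min(\Gamma,m)=O(\rho\Gamma^2)$. Therefore
$$\mathrm{Var}(\hat\Psi/\Gamma)=O(\rho/R+1/R^2)\,(1+\Psi/\Gamma).$$
By (3), taking $R=O(1/\eta)$ estimates $G=\mathrm{clip}(\Psi/\Gamma)$ with mean absolute error at most $\eta/4$, for every $\eta\in[\rho/64,1]$. Lemma 2.5 gives the upper bound.

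**Lower bound.** Let $N$ be the cost, rounded up. Stopping after $100N$ samples and repeating $O(1)$ times gives an ordinary tester. Hence $N=\Omega(\sqrt n/\varepsilon^2)$ [Pan08].

Next, stop after $\lceil N/\rho\rceil$ samples. Consider the distributions with masses $(1\pm t)/n$ on $\lfloor n/2\rfloor$ fixed pairs, for $0\le t\le3\varepsilon$. The last of these is $\varepsilon$-far from uniform, and the KL divergence between two of them is $O((t-t')^2)$. Chaining Lemma 2.4(1) along this path gives $1/3\le14\rho+O(\varepsilon\sqrt{\rho N})$. Hence $N=\Omega(1/(\varepsilon^2\rho))$.

Finally, let $\eta=c/(\rho N)$ for a small constant $c$, so that $\eta\le\varepsilon/2$. By Lemma 2.4(3), the tester accepts every distribution that is $\eta$-close to uniform with probability at least $0.6$. Truncation and repetition then distinguish $\eta$-close from $\varepsilon$-far distributions with $O(N)$ samples. This task requires $\Omega(n\eta/(\varepsilon^2\log n))$ samples [CJKL22, Theorem 1.1 and Corollary 3.2]. Thus $N^2=\Omega(n/(\varepsilon^2\rho\log n))$. ∎
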